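# The Maximum Eigenvalue of Symmetric Tensors with One Negative Entry: Limits of Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Hu, Li, Qi and Song showed that the maximum H-eigenvalue of an even-order symmetric tensor with nonnegative off-diagonal entries is the value of a sum of squares (SOS) program. We ask what remains when one off-diagonal entry at a fixed position, together with its permutations, may be negative. For order four and dimension at least 13, whatever the position, no semidefinite program of any size that depends affinely on the tensor computes the maximum eigenvalue. The same holds in every even order $m\ge 6$ and dimension at least $m+9$, provided that some index of the position has odd multiplicity or that the multiplicities split into two groups of equal sum. We also determine, for every even order $m\ge4$ and every position, the best additive error of polynomial-size semidefinite upper estimates, relative to the negative entry. It is arbitrarily small if all multiplicities are even. Otherwise it is an explicit constant, which the original SOS program attains and which no polynomial-time algorithm improves unless P = NP.

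**Keywords** Symmetric tensors · Maximum eigenvalue · Sum of squares · Spectrahedral shadow · Lower bounds

## 1 Introduction

This article examines how much of the sign hypothesis is needed when the maximum eigenvalue of a tensor is computed by semidefinite programming. A symmetric tensor $\mathcal A$ of even order $m$ and dimension $n$ defines a form $f(x)=\mathcal Ax^m$. Its largest H-eigenvalue $\lambda_1(f)$, in the sense of Qi [3] and Lim [4], is the maximum of $f$ on the unit sphere of the $m$-norm. Tensor eigenvalue problems are NP-hard in general [5]. However, building on work of Fidalgo and Kovačec [2], Hu, Li, Qi and Song [1] proved that $\lambda_1(f)$ is the value of

$$(P_0)\qquad \min_{r,\mu\in\mathbb R}\{r:\ r-f(x)+\mu(\|x\|_m^m-1)\text{ is a sum of squares}\}$$

whenever $\mathcal A$ is *essentially nonnegative*, that is, has nonnegative off-diagonal entries. They also derived upper estimates for general tensors and asked how these can be improved.

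Later work admitted some negative entries. Chen, Li and Qi [6] treated extended Z-tensors, and Chen, Chen, Li and Qi [7] proved that $(P_0)$ is exact for W-tensors. In a W-tensor, a negative entry lies in a block with no other mixed term, and each block meets the preceding ones in at most one index. Some such restriction is needed for $(P_0)$: the negative of Robinson's sextic (see [8]) has just one negative mixed term, and $(P_0)$ is not exact for it.

The failure of one program leaves open that a larger one succeeds. Scheiderer [9] gave the first convex semialgebraic sets with no semidefinite representation, including the cones of nonnegative forms outside Hilbert's cases. Bodirsky, Kummer and Thom [10] added the copositive cones of size at least five; see [12] for a recent extension. Their proof uses the Horn form, which has five positive mixed terms and is not a sum of squares after any power substitution [11]. These results do not cover forms with only one mixed term of the wrong sign.

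In this paper, we show that one entry can already exclude every semidefinite program. For order four this happens at every position once $n\ge13$. For higher even orders it happens at the positions, and in the dimensions, listed in Theorem 3.1. The main case is the quartic monomial $u^2v^2$. There $\lambda_1$ is the supremum of a one-parameter family of programs $(P_0)$, and yet it has no semidefinite representation in dimension ten. The proof uses a variant of the criterion of [10] and a new explicit family of quartics. We then find the best error of polynomial-size semidefinite upper estimates, for every position and every even $m\ge4$. When some index has odd multiplicity, $(P_0)$ is optimal among them. This part rests on known lower bounds for parity constraints [14–17].

Section 2 contains notation and standard facts. Section 3 proves the nonexistence of exact programs, and Sect. 4 treats upper estimates. Section 5 states what remains open.

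## 2 Preliminaries

Throughout, $m\ge4$ is even. We identify a symmetric tensor with its form $f=\sum_{|\alpha|=m}f_\alpha x^\alpha$. Each $f_\alpha$ is a positive multiple of one entry, taken up to permutation of its indices. We have $\lambda_1(f)=\max_{\|x\|_m=1}f(x)$ by [1, Lemma 2.1]. A *position* is a multi-index $\beta$ with $|\beta|=m$ and $s\ge2$ nonzero components, which we take to be $\beta_1,\dots,\beta_s$. A term is *mixed* if its exponent has at least two nonzero components.

**Definition 2.1** The class $\mathcal E_n(\beta)$ consists of the forms $f$ of degree $m$ in $n$ variables such that $f_\beta\le0$ and all other mixed terms have nonnegative coefficients.

**Definition 2.2** A *semidefinite estimate of size $N$* on $\mathcal E_n(\beta)$ is a function

$$\phi(f)=\inf\{r(X):X\in\mathcal S,\ \pi(X)=f\}.$$

Here $\mathcal S$ is an affine slice of the cone of $N\times N$ positive semidefinite matrices, the maps $r:\mathcal S\to\mathbb R$ and $\pi:\mathcal S\to\mathcal E_n(\beta)$ are affine, and $r(X)\ge\lambda_1(\pi(X))$ on $\mathcal S$. The estimate has *error at most $e$* if $\phi(f)\le\lambda_1(f)+e|f_\beta|$ on $\mathcal E_n(\beta)$. It is *exact* if $\phi=\lambda_1$ there.

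Arbitrary real data are allowed, and imposing $\pi(X)\in\mathcal E_n(\beta)$ costs at most $n^m$ linear inequalities. Thus $(P_0)$ and each level of the usual SOS hierarchies are semidefinite estimates. If the epigraph of $\lambda_1$ over $\mathcal E_n(\beta)$ is a projected spectrahedron, then an exact estimate exists.

**Lemma 2.1** ([1, Proposition 3.1], [2, Theorem 2.3]) *A nonnegative form is a sum of squares if all its mixed terms have nonpositive coefficients, or if it has only one mixed term.*

The next lemma is the usual starting point for lower bounds on semidefinite lifts [13].

**Lemma 2.2** *If an affine function $l$ is nonnegative on $\mathcal S\neq\emptyset$, then there are $B\succeq0$ and $b\ge0$ with $l(X)=\langle B,X\rangle+b$ for all $X\in\mathcal S$.*

*Proof* The smallest face of the semidefinite cone containing $\mathcal S$ is itself a semidefinite cone, and Slater's condition holds in it. Apply strong duality to the minimization of $l$. □

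For a finite set $E\subset\mathbb Q^n$, let $\Sigma(E)$ be the cone of sums of squares of real linear combinations of the functions $x^e$, $e\in E$, on $\mathbb R^n_{>0}$. Its elements can be written as $\|\sum_e c_ex^e\|^2$ with $c_e\in\mathbb R^{|E|}$. We use three elementary facts.

- **(S1)** Along a pointwise bounded sequence in $\Sigma(E)$, the vectors $c_e$ are bounded, because the $x^e$ are linearly independent. In particular, $\Sigma(E)$ is closed.
- **(S2)** If the sum is a form of degree $m$, then $c_e=0$ unless $e\ge0$ and $|e|=m/2$. This is the usual Newton polytope argument.
- **(S3)** Substituting monomials with rational exponents for the variables, or multiplying by such a monomial, maps $\Sigma(E)$ into $\Sigma(E')$, where $E'$ depends only on $E$ and the operation.

Finally, for $j=1,2$, put

$$P_j(a,b)=ja^m+(m-j)b^m-ma^jb^{m-j}.$$

By the arithmetic–geometric mean inequality, these forms are nonnegative. The form $P_1$ vanishes exactly when $a=b$, and $P_2$ exactly when $|a|=|b|$. The zeros are double, so homogeneity gives a constant $c_m>0$ with

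$$P_1(a,b)\ge c_m|a-b|^m,\qquad P_2(a,b)\ge c_m\big||a|-|b|\big|^m.\tag{1}$$

## 3 Tensors with One Negative Entry

In this section, we show that exact estimates do not exist. We begin with a necessary condition. It is a sign-constrained version of [10, Theorem 3.15], and the use of Hahn series and diagonal scalings comes from that paper. We include a direct proof.

**Lemma 3.1** *Suppose that $\mathcal E_n(\beta)$ has an exact semidefinite estimate, and let $\tau$ be a diagonal matrix with entries $\pm1$. Then there is a finite $E\subset\mathbb Q^n$ such that $H(\tau x)\in\Sigma(E)$ for every positive definite form $H\in-\mathcal E_n(\beta)$.*

*Proof* By Lemma 2.2, for every $x\in\mathbb R^n$ there are a matrix $W$ and a number $w$ such that

$$r(X)\|x\|_m^m-\pi(X)(\tau x)=\langle WW^T,X\rangle+w^2\quad\text{for all }X\in\mathcal S.\tag{2}$$

This is a first-order statement, so by Tarski's principle it holds over every real closed extension of $\mathbb R$. We use the field of Hahn series $\sum_{e\in\mathbb Q^n}a_ex^e$ with real coefficients and lexicographically well-ordered support, and we apply (2) at its point $x=(x_1,\dots,x_n)$. Let $\mathcal U$ be the real span of $w$, the entries of $W$, and $x_1^{m/2},\dots,x_n^{m/2}$.

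Let $H\in-\mathcal E_n(\beta)$ be positive definite. Then $\lambda_1(-H)<0$, so some real $X\in\mathcal S$ has $\pi(X)=-H$ and $r(X)<0$. Hence

$$H(\tau x)=\|X^{1/2}W\|_F^2+w^2+|r(X)|\sum_i x_i^m$$

is a sum of squares of elements of $\mathcal U$.

Choose a basis $g_i=x^{e_i}+(\text{higher terms})$ of $\mathcal U$ with distinct exponents $e_i$, and let $E=\{e_i\}$. For $\mu\in\mathbb R^n_{>0}$, the map $T_\mu:\sum a_ex^e\mapsto\sum a_e\mu^ex^e$ is an automorphism of the field. It preserves the set of positive definite forms in $-\mathcal E_n(\beta)$. Applying the previous paragraph to $T_\mu^{-1}H$ therefore gives

$$H(\tau x)=\sum_{i,j}A_{ij}(\mu)\,\mu^{-e_i-e_j}\,T_\mu(g_ig_j),\qquad A(\mu)\succeq0.\tag{3}$$

Take $\mu_i=\exp(-k^{n+1-i})$ and let $k\to\infty$. Then $\mu^e\to0$ for every lexicographically positive $e$, so $\mu^{-e_i-e_j}T_\mu(g_ig_j)\to x^{e_i+e_j}$ coefficientwise.

In (3), discard all terms whose exponent lies neither in $E+E$ nor in the support of $H$. What remains is an identity between finite sums. Integrating it over $[1,2]^n$ gives $\int H(\tau x)\,dx=\langle A(\mu),\Gamma_k\rangle$, where $\Gamma_k$ tends to the positive definite matrix $(\int x^{e_i+e_j}dx)_{i,j}$. Thus $A(\mu)$ is bounded. A limit point $A\succeq0$ satisfies $H(\tau x)=\sum A_{ij}x^{e_i+e_j}$. □

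We now construct the forms that violate this condition.

**Example 3.1** Take ten variables $u,v,y_1,\dots,y_4,z_1,\dots,z_4$, and write $U=u^2$, $V=v^2$, $Y_j=y_j^2$, $Z_j=z_j^2$. Define

$$Q=\begin{pmatrix}5&-3&0&0\\-3&5&0&0\\0&0&4&0\\0&0&0&4\end{pmatrix},\quad
b=\begin{pmatrix}21\\-15\\15\\15\end{pmatrix},\quad
L=\begin{pmatrix}U+31V\\U+28V\\U+38V\\U+33V\end{pmatrix},\quad
\ell=\begin{pmatrix}U+49V\\U+46V\\U+28V\\U+23V\end{pmatrix}.$$

For $0<\varepsilon\le1/15$, consider the quartic form

$$\begin{aligned}F_\varepsilon={}&\tfrac12(Y-L)^TQ(Y-L)+\tfrac12(Z-L)^TQ(Z-L)+\sum_{j=1}^4\ell_j(y_j-z_j)^2\\&-\varepsilon V\,b^T(Y-Z)+168\,\varepsilon^2V^2+2\cdot10^6\,\varepsilon^3(U+V)^2.\end{aligned}$$

Near the set $Y=Z=L$, its behaviour is governed by the quadratic function

$$G(d)=d^TMd-2Vb^Td+168V^2,\qquad M=Q+\operatorname{diag}(\ell_j/L_j),\quad d\in\mathbb R^4.$$

The data are chosen so that the minimizer of $G$ has two poles as a function of $(U,V)$, while these poles cancel in the minimum value.

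**Lemma 3.2** *Let $U,V\ge0$, not both zero. Put*

$$\rho_1=\frac{V}{U+36V},\qquad\rho_2=\frac V{U+31V},\qquad\zeta^*=(2\rho_1+\rho_2,\ \rho_1-2\rho_2,\ 3\rho_1,\ 3\rho_2),$$

*and $d_j^*=L_j\zeta_j^*$. Then $G(d)=(d-d^*)^TM(d-d^*)\ge0$.*

*Proof* We have $(U+kV)\rho_1=V(1+(k-36)\rho_1)$ and $(U+kV)\rho_2=V(1+(k-31)\rho_2)$. Hence

$$d^*=V\,(3-10\rho_1,\ -1-8\rho_1+6\rho_2,\ 3+6\rho_1,\ 3+6\rho_2).$$

It follows that $b^Td^*=168V$ and

$$(Q+I)d^*=V\,(21-18\zeta_1^*,\ -15-18\zeta_2^*,\ 15+10\zeta_3^*,\ 15+10\zeta_4^*).$$

Since $\ell-L=V(18,18,-10,-10)$, the last identity says that $Md^*=Vb$. This gives the formula for $G$, and $M\succeq Q\succeq2I$ gives its sign. □

**Proposition 3.1** *The form $F_\varepsilon$ is nonnegative, and $u^2v^2$ is its only mixed term with a positive coefficient.*

*Proof* The coefficient of $UV$ is $804+4\cdot10^6\varepsilon^3$. The other mixed terms are $-3Y_1Y_2$, $-3Z_1Z_2$, and those in

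$$-2\ell_jy_jz_j,\qquad-Y_j\big((QL-\ell)_j+\varepsilon b_jV\big),\qquad-Z_j\big((QL-\ell)_j-\varepsilon b_jV\big).$$

Their coefficients are nonpositive, because $\varepsilon\le1/15$ and

$$QL-\ell=(U+22V,\ U+V,\ 3U+124V,\ 3U+109V).$$

Nonnegativity is clear when $U=V=0$, so assume $U+V=1$. Then $L_j\ge1$ and $\ell_j\le49$. With $A=(Y+Z)/2$ and $D=(Y-Z)/2$, we have

$$\begin{aligned}F_\varepsilon={}&(A-L)^TQ(A-L)+D^TQD-2\varepsilon Vb^TD+168\varepsilon^2V^2\\&+\sum_j\ell_j(y_j-z_j)^2+2\cdot10^6\varepsilon^3.\end{aligned}\tag{4}$$

Let $R^2=\|A-L\|^2+\|D\|^2$. Since $Q\succeq2I$ and $\|b\|<34$, we get $F_\varepsilon\ge2R^2-68\varepsilon R$. This is nonnegative if $R\ge34\varepsilon$.

If $R<34\varepsilon$, we use $A_j(y_j-z_j)^2\ge D_j^2$ to obtain

$$(y_j-z_j)^2\ge\frac{D_j^2}{L_j+34\varepsilon}\ge\frac{D_j^2}{L_j}-34\varepsilon D_j^2.$$

Then (4) and Lemma 3.2 give $F_\varepsilon\ge\varepsilon^2G(D/\varepsilon)+(2\cdot10^6-49\cdot34^3)\varepsilon^3\ge0$. □

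**Proposition 3.2** *There is no finite $E\subset\mathbb Q^{10}$ such that $F_\varepsilon\in\Sigma(E)$ for all $0<\varepsilon\le1/15$.*

*Proof* Suppose that there is. By (S2), we can write $F_\varepsilon=\|q_\varepsilon\|^2$ with

$$q_\varepsilon=\sum_\gamma c_\gamma(\varepsilon)\,U^{\gamma_U}V^{\gamma_V}\prod_jY_j^{\gamma_j}Z_j^{\gamma_j'}.$$

Here $\gamma$ runs over a fixed finite set of nonnegative rational vectors with coordinate sum one. By (S1), we may let $\varepsilon\to0$ along a sequence on which each $c_\gamma(\varepsilon)$ converges to some $c_\gamma$.

*Step 1: passing to the limit.* Fix $t>0$ and $\zeta\in\mathbb R^4$. For small $\varepsilon$, substitute

$$U=t,\quad V=1,\quad Y_j=L_j(1+\varepsilon\zeta_j),\quad Z_j=L_j(1-\varepsilon\zeta_j),$$

taking positive square roots. Then $(y_j-z_j)^2=\varepsilon^2L_j\zeta_j^2+O(\varepsilon^4)$, so

$$F_\varepsilon=\varepsilon^2G(L_1\zeta_1,\dots,L_4\zeta_4)+O(\varepsilon^3).\tag{5}$$

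For $\delta=(\delta_U,\delta_V,\delta_1,\dots,\delta_4)\in\mathbb Q^6$, put $\omega_\delta(t)=t^{\delta_U}\prod_jL_j^{\delta_j}$. To each $\gamma$ associate the point $\delta=(\gamma_U,\gamma_V,\gamma_1+\gamma_1',\dots,\gamma_4+\gamma_4')$ of the unit simplex. The corresponding monomial becomes

$$\omega_\delta(t)\Big(1+\varepsilon\sum_j(\gamma_j-\gamma_j')\zeta_j+O(\varepsilon^2)\Big).$$

Thus $q_\varepsilon=h_\varepsilon(t)+\varepsilon\sum_j\zeta_jg_j(t)+o(\varepsilon)$, where $h_\varepsilon$ lies in the span of these finitely many $\omega_\delta$, with vector coefficients, and

$$g_j=\sum_\delta a_{j,\delta}\,\omega_\delta,\qquad a_{j,\delta}=0\ \text{ whenever }\delta_j=0\qquad(1\le j\le4).\tag{6}$$

Taking $\zeta=0$ in (5) shows that $h_\varepsilon/\varepsilon$ is pointwise bounded. Along a subsequence, it therefore converges to some $g_0=\sum_\delta a_{0,\delta}\omega_\delta$. We obtain

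$$\Big\|g_0+\sum_{j=1}^4\zeta_jg_j\Big\|^2=G(L_1\zeta_1,\dots,L_4\zeta_4)\qquad(t>0,\ \zeta\in\mathbb R^4).\tag{7}$$

*Step 2: independence of radicals.* Consider exponents $\delta\in\mathbb Q^6$ that have integer coordinate sums and are pairwise incongruent modulo $\mathbb Z^6$. The functions $\omega_\delta$ are then linearly independent over $\mathbb R(t)$. Indeed, analytic continuation around the five distinct points $0,-31,-28,-38,-33$ multiplies them by distinct characters of $\mathbb Z^5$, and distinct characters are linearly independent.

*Step 3: exponents with two nonzero coordinates.* By (7) and Lemma 3.2, we have $g_0+\sum_j\zeta_j^*g_j=0$ for all $t>0$. The $\zeta^*_j$ are rational functions of $t$. Two distinct points of the unit simplex are congruent modulo $\mathbb Z^6$ only if both are vertices. So Step 2 gives

$$a_{0,\delta}+\sum_{j=1}^4\zeta_j^*\,a_{j,\delta}=0\quad\text{for every }\delta\text{ that is not a vertex.}$$

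Suppose that $\delta$ has exactly two nonzero coordinates. By (6), at most two of $a_{1,\delta},\dots,a_{4,\delta}$ are nonzero. For $i\ne j$, the functions $1,\zeta_i^*,\zeta_j^*$ are linearly independent over $\mathbb R$, because $1,\rho_1,\rho_2$ are and no two of $(2,1),(1,-2),(3,0),(0,3)$ are parallel. Hence $a_{j,\delta}=0$ for all $j$.

*Step 4: the contradiction.* Comparing coefficients of $\zeta_1^2$ in (7) gives

$$\sum_{\delta,\delta'}\langle a_{1,\delta},a_{1,\delta'}\rangle\,\omega_{\delta+\delta'}=5L_1^2+\ell_1L_1.$$

By Step 2, this remains true if we keep only the terms with $\delta+\delta'\in\mathbb Z^6$. Such a sum is a nonnegative integer vector with coordinate sum two, so $\delta$ and $\delta'$ have at most two nonzero coordinates each. By Step 3 and (6), a nonzero term must have $\omega_\delta=\omega_{\delta'}=L_1$. Thus $5L_1^2+\ell_1L_1$ is a constant multiple of $L_1^2$. This is false, since $\ell_1/L_1=(t+49)/(t+31)$. □

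We can now prove the main result.

**Theorem 3.1** (No Exact Semidefinite Program for One Negative Entry) *Let $m\ge4$ be even, and let $\beta$ be a position with $s$ nonzero components. Suppose that either*

(a) *some $\beta_i$ is odd, and $n\ge s+9$; or*

(b) *all $\beta_i$ are even, some subfamily of them has sum $m/2$, and $n\ge s+8$.*

*Then $\mathcal E_n(\beta)$ has no exact semidefinite estimate of any size. In particular, the epigraph of $\lambda_1$ over $\mathcal E_n(\beta)$ is not a projected spectrahedron.*

*Proof* In each case, we construct forms $H_0,P\in-\mathcal E_n(\beta)$ such that $P\ge0$ and $H_0\ge0$ on the zero set of $P$. By compactness of the sphere, for every $\eta>0$ there is then a $K>0$ for which

$$H=H_0+\eta\|x\|_m^m+KP\in-\mathcal E_n(\beta)$$

is positive definite.

*Case (a).* Assume that $\beta_1$ is odd, and let

$$P=\sum_{i=1}^s\beta_ix_i^m+mx^\beta+\sum_{i=3}^sP_1(x_i,x_2).$$

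The first two summands together are nonnegative, and they vanish exactly when $|x_1|=\dots=|x_s|$ and $x^\beta\le0$. Hence the zero set of $P$ is given by $-x_1=x_2=\dots=x_s$.

Put $u=x_2$, and let $v,y,z$ be the variables $x_{s+1},\dots,x_{s+9}$. By Proposition 3.1, every mixed term of $u^{m-4}F_\varepsilon$ with a positive coefficient is divisible by $u$. Obtain $H_0$ by replacing one factor $u$ by $-x_1$ in each such term. Every mixed term of $H_0$ now has a nonpositive coefficient and involves one of $v,y,z$. On the zero set of $P$, we have $H_0=u^{m-4}F_\varepsilon\ge0$. Take $\tau=\operatorname{diag}(-1,1,\dots,1)$.

*Case (b).* Here $k=m/4$ is an integer. Partition $\{1,\dots,s\}$ into sets $I$ and $J$, on each of which $\beta$ sums to $m/2$. Let $u$ be one of the variables indexed by $I$, let $v$ be one indexed by $J$, and let $y,z$ be $x_{s+1},\dots,x_{s+8}$. Put

$$P=\sum_{i\in I}P_1(x_i,u)+\sum_{j\in J}P_1(x_j,v).$$

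Obtain $H_0$ from $F_\varepsilon(u^k,v^k,y_1^k,\dots,z_4^k)$ by replacing the monomial $u^{2k}v^{2k}$ by $x^\beta$. On the zero set of $P$, these two forms agree, so $H_0\ge0$ there. Take $\tau$ to be the identity.

Now suppose that an exact estimate exists. Lemma 3.1 gives a set $E$, independent of $\varepsilon$ and $\eta$, with $H(\tau x)\in\Sigma(E)$. Restrict $H(\tau x)$ to the positive points with $P(\tau x)=0$, and set all unused variables equal to $u$. This is a monomial substitution, and it removes the term $KP$. Let $\eta\to0$ and use (S1) and (S3). We find that $u^{m-4}F_\varepsilon$ in case (a), or $F_\varepsilon(u^k,\dots,z_4^k)$ in case (b), lies in one cone $\Sigma(E')$ for all $\varepsilon$. By (S3), this contradicts Proposition 3.2. □

Every position of order four satisfies one of the two conditions on $\beta$.

**Corollary 3.1** (Fourth-Order Tensors) *Let $m=4$ and $n\ge13$. Then $\mathcal E_n(\beta)$ has no exact semidefinite estimate for any position $\beta$. For the monomial $x_1^2x_2^2$, this holds for all $n\ge10$.*

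**Remark 3.1** For $m\ge6$, case (a) could also be deduced from Scheiderer's theorem [9], since our substitution then embeds all nonnegative quartics. Case (b) is more delicate, as there is no sign change to exploit. If $g$ is an essentially nonnegative quartic and $c\ge0$, then

$$\lambda_1(g-cu^2v^2)=\sup_{t>0}\lambda_1\Big(g-\tfrac c2\big(tu^4+t^{-1}v^4\big)\Big).$$

Each term on the right is computed by $(P_0)$. Corollary 3.1 shows that, for $n\geq 10$, no single semidefinite program can absorb the parameter $t$.

## 4 Optimal Upper Estimates for the Maximum Eigenvalue

In this section, we fix $m$ and $\beta$, let $n$ grow, and determine the best error of polynomial-size estimates. Write $f\in\mathcal E_n(\beta)$ as $f=g-cx^\beta$, where $c=|f_\beta|$ and $g$ is essentially nonnegative. Put

$$\kappa=\max_{\|x\|_m=1}|x^\beta|=\frac1m\big(\beta_1^{\beta_1}\cdots\beta_s^{\beta_s}\big)^{1/m}.$$

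This is the constant in the Type II estimate of [1, Proposition 4.2]. The maximum is attained at $x_i=(\beta_i/m)^{1/m}$.

**Proposition 4.1** (Error of the SOS Program) *The program $(P_0)$ has error at most $2\kappa$ on $\mathcal E_n(\beta)$.*

*Proof* By Lemma 2.1, both $\lambda_1(g)\|x\|_m^m-g$ and $\kappa\|x\|_m^m+x^\beta$ are sums of squares. So $r=\mu=\lambda_1(g)+\kappa c$ is feasible for $(P_0)$. Moreover, $\lambda_1(g)\le\lambda_1(f)+\kappa c$. □

**Proposition 4.2** (Even Positions) *If all $\beta_i$ are even, then for every $e>0$ there are semidefinite estimates on $\mathcal E_n(\beta)$ with error at most $e$ and size polynomial in $n$.*

*Proof* For $t\in\mathbb R^s_{>0}$ with $t^\beta=1$, let $D_t(x)=\frac1m\sum_{i\le s}\beta_it_ix_i^m$. The arithmetic–geometric mean inequality gives $x^\beta=\inf_tD_t(x)$. By compactness, there is a finite set $T$, depending only on $\beta$ and $e$, such that

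$$x^\beta\le\min_{t\in T}D_t(x)\le x^\beta+e\|x\|_m^m.$$

Hence $\phi(f)=ec+\max_{t\in T}\lambda_1(g-cD_t)$ lies between $\lambda_1(f)$ and $\lambda_1(f)+ec$. Each $g-cD_t$ is essentially nonnegative and depends linearly on $f$. So $\phi$ is computed by $|T|$ copies of $(P_0)$. □

For all other positions, the simple bound of Proposition 4.1 is optimal. Call a multilinear cubic form $p$ in $k$ variables *normalized* if its coefficients are rational and their absolute values sum to at most one. Write $\max p$ for its maximum on $\{\pm1\}^k$; this is nonnegative, as $p$ is odd. We use three published results.

- **(R1)** [14] For every $\delta>0$, it is NP-hard to distinguish normalized $p$ with $\max p\ge1-\delta$ from those with $\max p\le\delta$.
- **(R2)** [15, 16] For every $\delta>0$ and every $D$, there is a normalized $p$ with $\max p\le\delta$ such that, for all $\nu<1$, the function $\nu-p$ on the cube is not a sum of squares of polynomials of degree at most $D/2$.
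- **(R3)** [17, Theorem 1.8] Let $h\ge0$ on $\{\pm1\}^{k_0}$, and suppose that $h$ is not a sum of squares of polynomials of degree at most $D/2$. There is $C>0$ with the following property for $k\ge2k_0$. If $h(\xi_S)=\langle A_S,B_\xi\rangle$ for all $k_0$-subsets $S$ of $\{1,\dots,k\}$ and all $\xi\in\{\pm1\}^k$, with $A_S,B_\xi\succeq0$, then these matrices have size at least $C(k/\log k)^{(D-2)/4}$.

**Lemma 4.1** *Suppose that some $\beta_i$ is odd, and fix $\delta>0$. For every $k$, there are a number $\theta>0$ with $|\theta-\kappa|\le\delta$ and points $x(\xi)$, $\xi\in\{\pm1\}^k$, with $\|x(\xi)\|_m=1$, having the following property. From any normalized $p$ in $k$ variables, one can compute in polynomial time a rational form $f_p\in\mathcal E_{s+k}(\beta)$, with coefficient $-1$ at $\beta$, such that*

$$f_p(x(\xi))=\theta\,(1+2p(\xi)),\qquad\lambda_1(f_p)\le\theta\,(1+2\max p)+\delta.\tag{8}$$

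*Proof* Assume that $\beta_1$ is odd. Choose positive rationals $a_i$ close to $(\beta_i/m)^{1/m}$ and a small rational $\eta_0>0$, all independent of $k$, so that with $\eta=\eta_0/k$ the number

$$\theta=\frac{a^\beta}{a_1^m+\dots+a_s^m+k\eta^m}$$

is within $\delta$ of $\kappa$. Use the coordinates $w_i=x_i/a_i$ for $i\le s$ and $y_j=x_{s+j}/\eta$ for $j\le k$. Write $p=p_+-p_-$, where $p_+$ and $p_-$ have nonnegative coefficients and disjoint supports. Define

$$\begin{aligned}R&=a^\beta\big[-w^\beta+2w_2^{m-4}\big(w_2p_+(y)+w_1p_-(y)\big)\big],\\P&=P_2(w_1,w_2)+\sum_{i=3}^sP_1(w_i,w_2)+\sum_{j=1}^kP_2(y_j,w_2),\end{aligned}$$

and let $f_p=R-KP$ with $K>0$. No monomial of $P$ equals $w^\beta$, and $a^\beta w^\beta=x^\beta$. So $f_p$ has the required signs and the required coefficient at $\beta$.

The zeros of $P$ are the points $(w,y)=\rho\,(\sigma,1,\dots,1,\xi)$ with $\rho\in\mathbb R$, $\sigma=\pm1$ and $\xi\in\{\pm1\}^k$. At such a point,

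$$R=\theta\,\big[-\sigma+2p_+(\xi)+2\sigma p_-(\xi)\big]\,\|x\|_m^m.$$

The bracket equals $1+2p(\xi)$ when $\sigma=-1$, and it is at most $1$ when $\sigma=1$. Let $x(\xi)$ be the point with $\sigma=-1$, $\rho>0$ and unit norm. This gives the first part of (8). It also shows that $R\le\Lambda\|x\|_m^m$ at all zeros of $P$, where $\Lambda=\theta(1+2\max p)>0$.

Now let $\|x\|_m=1$ and $f_p(x)\ge0$. All coordinates of $(w,y)$ are $O(k)$, so $KP(x)\le R(x)=O(k^3)$. By (1), some zero of $P$ differs from $(w,y)$ by $O((k^3/K)^{1/m})$ in each coordinate. The function $R-\Lambda\|x\|_m^m$ is nonpositive at that zero. Its partial derivatives between the two points are bounded by a polynomial in $k$, uniformly in $p$ and $K\ge1$. Hence a sufficiently large integer $K=k^{O(1)}$ ensures that $f_p(x)\le R(x)\le\Lambda+\delta$. □

**Theorem 4.1** (Optimality of the SOS Program) *Let $m\ge4$ be even, let some $\beta_i$ be odd, and fix $0<\epsilon<1$.*

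(i) *Semidefinite estimates on $\mathcal E_n(\beta)$ with error at most $(2-\epsilon)\kappa$ have size growing faster than every polynomial in $n$.*

(ii) *Given $n$ and a rational $f\in\mathcal E_n(\beta)$ with $f_\beta=-1$, it is NP-hard to distinguish $\lambda_1(f)\le(1+\epsilon)\kappa$ from $\lambda_1(f)\ge(3-\epsilon)\kappa$. Hence, unless P = NP, no polynomial-time upper estimate has error bounded by a constant smaller than $2\kappa$.*

*Proof* Part (ii) follows from (R1) and (8), with $\delta$ sufficiently small.

For (i), put $\nu=1-\epsilon/4$. Choose $0<\delta<\nu$ so small that $|\theta-\kappa|\le\delta$ implies

$$\theta(1+2\delta)+\delta+(2-\epsilon)\kappa<\theta(1+2\nu).\tag{9}$$

This is possible because the two sides tend to $(3-\epsilon)\kappa$ and $(3-\epsilon/2)\kappa$ as $\delta\to0$. Fix $D$, and take $p$ as in (R2), in $k_0$ variables. Let $n=s+k$ with $k\ge2k_0$, and consider an estimate of size $N$ with the stated error.

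For a $k_0$-subset $S$, put $p_S(\xi)=p(\xi_S)$. By (8) and (9), there is $X_S\in\mathcal S$ with $\pi(X_S)=f_{p_S}$ and $r(X_S)<\theta(1+2\nu)$. For each $\xi$, Lemma 2.2 gives $B_\xi\succeq0$ and $b_\xi\ge0$ such that

$$r(X)-\pi(X)(x(\xi))=\langle B_\xi,X\rangle+b_\xi\quad\text{on }\mathcal S.$$

Evaluating at $X_S$ and using (8), we obtain

$$2\theta\,\big(\nu-p(\xi_S)\big)=\langle B_\xi,X_S\rangle+b_\xi+\big(\theta(1+2\nu)-r(X_S)\big).$$

This is a factorization as in (R3), with matrices of size $N+2$. Hence $N+2\ge C(k/\log k)^{(D-2)/4}$. Since $D$ is arbitrary, (i) follows. □

**Example 4.1** For fourth-order tensors, the results combine as follows.

| Negative term | No exact program for | Infimum of the error at polynomial size |
|---|---|---|
| $x_1^2x_2^2$ | $n\ge10$ | $0$, not attained |
| $x_1^3x_2$ | $n\ge11$ | $\sqrt[4]{27}/2$, attained by $(P_0)$ |
| $x_1^2x_2x_3$ | $n\ge12$ | $\sqrt2/2$, attained by $(P_0)$ |
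| $x_1x_2x_3x_4$ | $n\ge13$ | $1/2$, attained by $(P_0)$ |

## 5 Conclusion and Remarks

We have shown that, for order four and dimension at least 13, the sign hypothesis in the theorem of Hu, Li, Qi and Song cannot be dropped at any single position, even if $(P_0)$ is replaced by an arbitrary semidefinite program depending affinely on the tensor. Theorem 3.1 extends this to higher even orders under a condition on the position. For approximation, the answer is complete in every even order $m\ge4$. The infimum of the error at polynomial size is $0$ when all multiplicities are even and $2\kappa$ otherwise, and in the second case $(P_0)$ attains it.

Two questions remain open. First, Theorem 3.1 does not cover positions whose components are all even and have no subfamily with sum $m/2$. These occur only for $m\ge6$, the first being $x_1^4x_2^2$ and $x_1^2x_2^2x_3^2$, and we do not know whether they admit exact programs. Second, we do not claim that our dimensions are minimal. For order four, Hilbert's theorem on ternary quartics makes $(P_0)$ exact when $n\le3$, so a gap remains below the dimensions in Example 4.1.

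## References

1. Hu, S., Li, G., Qi, L., Song, Y.: Finding the maximum eigenvalue of essentially nonnegative symmetric tensors via sum of squares programming. J. Optim. Theory Appl. **158**, 717–738 (2013)
2. Fidalgo, C., Kovačec, A.: Positive semidefinite diagonal minus tail forms are sums of squares. Math. Z. **269**, 629–645 (2011)
3. Qi, L.: Eigenvalues of a real supersymmetric tensor. J. Symb. Comput. **40**, 1302–1324 (2005)
4. Lim, L.H.: Singular values and eigenvalues of tensors: a variational approach. In: Proc. IEEE CAMSAP, pp. 129–132 (2005)
5. Hillar, C.J., Lim, L.H.: Most tensor problems are NP-hard. J. ACM **60**(6), Article 45 (2013)
6. Chen, H., Li, G., Qi, L.: SOS tensor decomposition: theory and applications. arXiv:1504.03414
7. Chen, H., Chen, Y., Li, G., Qi, L.: Finding the maximum eigenvalue of a class of tensors with applications in copositivity test and hypergraphs. arXiv:1511.02328
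8. Reznick, B.: Some concrete aspects of Hilbert's 17th problem. Contemp. Math. **253**, 251–272 (2000)
9. Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**, 26–44 (2018)
10. Bodirsky, M., Kummer, M., Thom, A.: Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312
11. Powers, V., Reznick, B.: A note on mediated simplices. arXiv:1909.11008
12. Nishijima, M.: Copositive and completely positive cones over symmetric cones of rank at least 5. arXiv:2602.23725
13. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
14. Håstad, J.: Some optimal inapproximability results. J. ACM **48**, 798–859 (2001)
15. Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theor. Comput. Sci. **259**, 613–622 (2001)
16. Schoenebeck, G.: Linear level Lasserre lower bounds for certain k-CSPs. In: Proc. 49th FOCS, pp. 593–602 (2008)
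17. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: Proc. 47th STOC, pp. 567–576 (2015). arXiv:1411.6317
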